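\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\intK}{\operatorname{int}(\K)}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\nw}[1]{\|#1\|_{w}}
\newcommand{\nmax}[1]{\|#1\|_{\infty}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle_{w}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}

\title{Fast Mixing of the Vaidya and John Walks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen, Dwivedi, Wainwright and Yu that the
Vaidya walk on a polytope in $\R^d$ with $n$ constraints reaches accuracy $\delta$
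from an $M$-warm start in $O(n^{1/2}d^{3/2}\log(\sqrt M/\delta))$ steps. Earlier
proofs rest on first and second derivatives of leverage scores. We replace this
calculus by one inequality, obtained from Cauchy--Schwarz, which traps the change
of each weight between a harmonic and an arithmetic mean. With about one more
page, the argument also gives their theorem on the John walk, together with the
bound $O(d^2\log^5(2n/d)\log(\sqrt M/\delta))$ for the improved John walk, in the
form that they conjectured.
\end{abstract}

\section{Introduction}

Drawing a uniform point from a polytope $\K=\{x\in\R^d\mid Ax\le b\}$, where
$A\in\R^{n\times d}$, is a basic step in volume computation and randomized
optimization. Samplers derived from interior point methods fit their proposals to
the nearby constraints, which makes them insensitive to the conditioning of $\K$.
The first of them, the Dikin walk of \citet{KN}, mixes in $O(nd)$ steps from a warm
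start. \citet{CDWY} reduced the dependence on $n$ by giving each constraint a
weight that varies with the current point. Their main theorem is the bound
$O(n^{1/2}d^{3/2})$ for the Vaidya walk, whose weights are regularized leverage
scores. They also obtained $O(d^{5/2}\log^4(2n/d))$ for the John walk.

The hard part of these theorems is to show that the Metropolis filter usually
accepts, because the filter involves the weights at the \emph{random} proposed
point. For constant weights there is a simple proof by \citet{SV}. For varying
weights, the known proofs differentiate the metric along the segment from the
current point to the proposal.

\paragraph{Our contributions:}
We compare the weights at the two ends of the segment directly
(Lemma~\ref{lem:weights}). The comparison is exact to first order, and its
coefficients depend only on the current point. It therefore bounds the logarithm of
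the Metropolis ratio of the Vaidya walk by an explicit polynomial in the Gaussian
step. The determinant and the quadratic form are treated in a single inequality.
The weights and the metric are never differentiated, no intermediate point appears,
and no tail bound for Gaussian polynomials is used. Apart from textbook
inequalities, we quote only the two general results in Section~\ref{sec:mc}, which
the original proof also quotes.

Section~\ref{sec:background} defines the walks and reviews earlier analyses.
Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves the
theorem on the Vaidya walk. Appendix~\ref{app:john} treats the John walk, and
Appendix~\ref{app:lovasz} records the standard conductance argument.

\paragraph{Notation:}
We write $|\cdot|$ for the Euclidean norm on $\R^d$. For vectors in $\R^n$,
products, powers, absolute values, functions and inequalities are taken entrywise,
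and scalars stand for constant vectors. Given a positive $w\in\R^n$, we put
$W=\diag(w)$ and $\ip fg=\sum_i w_if_ig_i$. Both the associated norm and the induced
operator norm are denoted by $\nw\cdot$. A formula containing $\pm$ is asserted for
both choices of sign.

\section{Background and problem set-up}\label{sec:background}

Throughout, $\K$ is bounded and has nonempty interior, so that $A$ has rank $d$ and
$n>d$. The uniform distribution on $\K$ is $\pi^*$.

\subsection{Markov chains and mixing}\label{sec:mc}

A distribution $\mu_0$ is \emph{$M$-warm} if $\mu_0(S)\le M\pi^*(S)$ for every
measurable $S$. For a kernel $\cT_x(\cdot)$ that is reversible with respect to
$\pi^*$, the \emph{lazy chain} stays in place with probability $1/2$ and otherwise
moves according to $\cT$. Its law after $k$ steps is $\mu_k$, and its conductance is
\[
\Phi=\inf_{0<\pi^*(S)\le1/2}\ \frac1{2\pi^*(S)}\int_S\cT_x(S^c)\,d\pi^*(x).
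\]
By \citet[Corollary~1.5]{LS93}, every $M$-warm start satisfies
\begin{equation}\label{eq:LS}
\tv{\mu_k-\pi^*}\le\sqrt M\,e^{-k\Phi^2/2}.
\end{equation}
If $x',x,y,y'$ lie in this order on a chord of $\K$ with endpoints $x',y'$, the
\emph{cross-ratio} of $x$ and $y$ is
$d_\K(x,y)=\frac{|x-y|\,|x'-y'|}{|x'-x|\,|y-y'|}$. By \citet[Theorem~6]{L99}, every
measurable partition $\K=S_1\cup S_2\cup S_3$ satisfies
\begin{equation}\label{eq:iso}
\pi^*(S_3)\ge\pi^*(S_1)\,\pi^*(S_2)\inf_{x\in S_1,\,y\in S_2}d_\K(x,y).
\end{equation}

\subsection{Sampling from polytopes}

For $x\in\intK$, let $s_x=b-Ax>0$ be the vector of slacks and let
$A_x=\diag(s_x)^{-1}A$. A \emph{weighted Dikin walk} is specified by positive weights
$w_x\in\R^n$, continuous in $x$, and a step size $\tau\in(0,1]$. At $x$ it draws $z$
from
\[
\cP_x=\mathcal N(x,\tau^2G_x^{-1}),\qquad\text{where } G_x=A_x^\top W_xA_x .
\]
Let $p_x$ be the density of $\cP_x$. The proposal is rejected if $z\notin\intK$, and
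is otherwise accepted with probability $\min\{1,p_z(x)/p_x(z)\}$. This defines a
reversible kernel $\cT$, and the walk is its lazy chain.

For an $n\times d$ matrix $C$ of rank $d$, the vector $\sigma(C)$ of \emph{leverage
scores} is the diagonal of the projection $C(C^\top C)^{-1}C^\top$. Its entries lie
in $[0,1]$ and add up to $d$. The following walks are those of \citet{CDWY}; each has
a radius parameter $r$.

\paragraph{Vaidya walk:} The weights, which come from the barrier of \citet{V89},
and the step size are
\[
w_x=\sigma(A_x)+\beta,\qquad\beta=d/n,\qquad\tau^2=r^2/\sqrt{nd}.
\]

\paragraph{John walk:} Let $\kappa=\log_2(2n/d)>1$, $\alpha=1-1/\kappa$ and
$\beta=d/(2n)$. Following \citet{LS14}, the weights are
\begin{equation}\label{eq:program}
w_x=\arg\min_{w>0}\Big\{\sum_iw_i-\frac1\alpha\log\det(A_x^\top W^\alpha A_x)
-\beta\sum_i\log w_i\Big\}.
\end{equation}
The John walk has $\tau^2=r^2/(d^{3/2}\kappa^4)$. The \emph{improved John walk} has
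$\tau^2=r^2/(d\kappa^5)$; here we have fixed a polylogarithmic factor that
\citet{CDWY} left open.

\subsection{Comparison with earlier analyses}

The original analysis of the Vaidya walk \citep[Section~5 and Appendices~A--C]{CDWY}
computes gradients and Hessians of the leverage scores and of $\log\det G_x$. It
performs two Taylor expansions, moves their remainders from an intermediate point
back to $x$, and controls four Gaussian polynomials through moment computations and a
hypercontractive tail bound. \citet{KV}, building on notions of \citet{LLV}, place the
Vaidya metric in a general theory. Applying that theory requires verifying strong,
lower-trace and average self-concordance, which again involves two derivatives of the
metric.

Recent work has aimed at $d^2$ mixing. \citet{K26} reached $\widetilde O(d^{9/4})$ for
the Lee--Sidford metric. \citet{CK} and \citet{Lu} then reached $\widetilde O(d^2)$, and
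the former also report a concurrent claim by Song and Zhang. The first theorem of
\citet{CK} needs only one derivative of the metric and covers the John weights.
However, it controls acceptance only at most points. Its radius shrinks as $d$ and
$M/\delta$ grow, and its bound has three more logarithmic factors, so it does not give
the theorems below as stated. Their second theorem controls acceptance everywhere, by
means of second derivatives and a bootstrap along the path. The proof of \citet{Lu}
uses derivatives of all orders.

We borrow several ideas. The outer argument is that of \citet{L99} and \citet{KN}, in
the form given by \citet{SV}, and the bounds on the quantities $\theta_i$ below follow
\citet{CDWY} and \citet{LS14}. The use of the Gaussian Poincar\'e inequality for the
cubic term is due to \citet{K26}. Part~(a) of Lemma~\ref{lem:weights} is the classical
Gauss--Markov inequality, and the two halves of part~(b) are analogues of Thomson's
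and Dirichlet's principles for effective resistance. A related comparison of leverage
scores under two weightings appears in \citet[Lemma~12]{CLMMPS}. What we add is the
observation that these variational bounds are sharp enough to replace all of the
calculus.

\section{Main results}\label{sec:main}

\subsection{Mixing time bounds for warm start}

In all three statements, $\mu_0$ is any $M$-warm distribution and $\delta\in(0,1]$.

\begin{theorem}\label{thm:vaidya}
The Vaidya walk with any radius $r\in(0,10^{-2}]$ satisfies
\[
\tv{\mu_k-\pi^*}\le\delta\qquad\text{for all }
k\ge2^{22}r^{-2}\,n^{1/2}d^{3/2}\log\frac{\sqrt M}\delta .
\]
\end{theorem}

The case $r=10^{-4}$ is Theorem~1 of \citet{CDWY}. The next statement is their
Theorem~2.\footnote{We use the step size from their definition of the John walk and
from their Appendix~D; their pseudocode omits the factor $\kappa^4$. We write the
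logarithm as $\log_2(2n/d)$, as they do when restating the theorem in that appendix.}

\begin{theorem}\label{thm:john}
If $n\le\exp(\sqrt d)$, then the John walk with radius $r=10^{-5}$ satisfies
\[
\tv{\mu_k-\pi^*}\le\delta\qquad\text{for all }
k\ge2^{22}r^{-2}\,d^{5/2}\log_2^4\Big(\frac{2n}d\Big)\log\frac{\sqrt M}\delta .
\]
\end{theorem}

\subsection{The improved John walk}

Our proof of Theorem~\ref{thm:john} tolerates a larger step at no extra cost.

\begin{theorem}\label{thm:improved}
For all $n$ and $d$, the improved John walk with any radius $r\in(0,10^{-4}]$ satisfies
\[
\tv{\mu_k-\pi^*}\le\delta\qquad\text{for all }
k\ge2^{22}r^{-2}\,d^{2}\log_2^5\Big(\frac{2n}d\Big)\log\frac{\sqrt M}\delta .
\]
\end{theorem}

The exponent $2$ for these weights is due to \citet{CK}. Theorem~\ref{thm:improved}
supplies the remaining features of the conjecture of \citet{CDWY}: the radius is
universal, the polylogarithm involves only $n/d$, and $\log(\sqrt M/\delta)$ appears
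to the first power.

\subsection{Proof sketch}

In moving from $x$ to $z$, the $i$-th rank-one term of $G_x$ is multiplied by some
factor $e^{v_i}$. The quadratic form in the Metropolis ratio is a positive combination
of the numbers $e^{v_i}-1$, and the log-determinant is at most a positive combination of
the numbers $e^{-v_i}-1$. So we only need \emph{upper} bounds on $e^{v}$ and $e^{-v}$.
Lemma~\ref{lem:weights} provides both, with opposite linear terms. These terms add up to
an odd cubic polynomial in the Gaussian step, which has mean zero and small variance.
The quadratic remainders are handled by Cauchy--Schwarz.

\section{Proofs}\label{sec:proofs}

We state three lemmas, deduce Theorem~\ref{thm:vaidya}, and then prove the lemmas.

\subsection{Auxiliary results}\label{sec:aux}

The first lemma describes how leverage scores respond when the rows are rescaled.

\begin{lemma}\label{lem:weights}
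Let $t\in\R^n$.
\begin{enumerate}
\item[(a)] If $c_1,\dots,c_n\in\R^d$ satisfy $\sum_jc_jc_j^\top=I$, then
$\big(\sum_je^{t_j}c_jc_j^\top\big)^{-1}\preceq\sum_je^{-t_j}c_jc_j^\top$.
\item[(b)] Let $C\in\R^{n\times d}$ have rank $d$, let $P=C(C^\top C)^{-1}C^\top$ and
let $\beta>0$. Put
\[
w=\sigma(C)+\beta,\qquad w'=\sigma\big(\diag(e^{t/2})\,C\big)+\beta,\qquad
Q_{ij}=\frac{P_{ij}^2+\beta\,\mathbf 1\{i=j\}}{w_i}.
\]
Then $Q$ is a stochastic matrix, it is self-adjoint for $\ip\cdot\cdot$ with spectrum
in $[0,1]$, and
\begin{equation}\label{eq:key}
\Big(\frac{w_i'}{w_i}\Big)^{\pm1}\le\sum_jQ_{ij}\,e^{\pm(t_i-t_j)}
\qquad\text{for every } i.
\end{equation}
\end{enumerate}
\end{lemma}

Next we introduce local coordinates for an arbitrary weighted Dikin walk. Fix
$x\in\intK$ and write $w=w_x$. Let $\hat a_i^\top$ be the rows of $A_xG_x^{-1/2}$, let
$\theta_i=|\hat a_i|^2$, and let $\Theta$ be an upper bound on all $\theta_i$. To each
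$\xi\in\R^d$ we associate
\[
z=x+\tau G_x^{-1/2}\xi,\qquad\gamma=(\hat a_i^\top\xi)_{i=1}^n,\qquad\eta=\tau\gamma .
\]
Expectations are over $\xi\sim\mathcal N(0,I_d)$, in which case $z\sim\cP_x$. The
definitions give $s_z=(1-\eta)s_x$ and
\begin{equation}\label{eq:frame}
\sum_iw_i\hat a_i\hat a_i^\top=I,\qquad\sum_iw_i\theta_i=d,\qquad
\nw\gamma=|\xi|,\qquad\nmax\gamma\le\sqrt\Theta\,|\xi| .
\end{equation}
When $z\in\intK$, we set $u=-2\log(1-\eta)$ and $v=u+\log(w_z/w_x)$, so that
\begin{equation}\label{eq:H}
A_z=\diag(e^{u/2})A_x\qquad\text{and}\qquad
H:=G_x^{-1/2}G_zG_x^{-1/2}=\sum_iw_ie^{v_i}\hat a_i\hat a_i^\top .
\end{equation}
The second lemma says that the walk behaves well if $v$ is nearly linear in $\xi$ on
the ball $\cE=\{|\xi|\le4\sqrt d\}$.

\begin{lemma}\label{lem:overlap}
Suppose that at every $x\in\intK$ we have $\sum_iw_i\le2d$, and that there are an
$n\times n$ matrix $B$ and a continuous map $\rho:\cE\to\R^n$, which may depend on $x$,
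such that
\begin{align}
&z\in\intK\ \text{ and }\ \nmax v\le|\xi|/\sqrt d\qquad\text{for all }\xi\in\cE,\tag{C1}\\
&e^{\pm v}-1\le\pm B\gamma+\rho\qquad\text{for all }\xi\in\cE,\tag{C2}\\
&\sqrt{\Theta d}\,\nw B\le\tfrac1{20}\ \text{ and }\
\sqrt{\Theta d}\,\big(\E\,\mathbf 1_\cE\nw\rho^2\big)^{1/2}\le\tfrac1{20}.\tag{C3}
\end{align}
Then $\tv{\cT_x-\cT_y}\le3/4$ for all $x,y\in\intK$ with $d_\K(x,y)\le\tau/\sqrt{32d}$.
\end{lemma}

The third lemma is the usual conductance argument of \citet{L99}.

\begin{lemma}\label{lem:lovasz}
Let $\Delta\in(0,1]$. If $\tv{\cT_x-\cT_y}\le3/4$ whenever $d_\K(x,y)\le\Delta$, then
every $M$-warm start satisfies $\tv{\mu_k-\pi^*}\le\sqrt M\exp(-k\Delta^2/2^{17})$.
\end{lemma}

Thus a walk that meets the hypotheses of Lemma~\ref{lem:overlap} is within $\delta$ of
$\pi^*$ as soon as
\begin{equation}\label{eq:mix}
k\ge2^{22}\,\frac d{\tau^2}\,\log\frac{\sqrt M}\delta .
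\end{equation}

We also use three elementary facts. First, $e^h\le1+h+h^2$ for $h\in[-1,1]$. Second,
\begin{equation}\label{eq:u}
\nmax\eta\le\tfrac1{25}\quad\Longrightarrow\quad
z\in\intK,\quad|u-2\eta|\le2\eta^2,\quad|u|\le3|\eta| .
\end{equation}
Third, if $f,g\in\R^n$ are linear functions of $\xi$, then
$\E f_i^2g_i^2\le(\E f_i^4\,\E g_i^4)^{1/2}=3\,\E f_i^2\,\E g_i^2$, and hence
\begin{equation}\label{eq:gauss}
\E\nw{fg}^2\le3\,\big(\max_i\E f_i^2\big)\,\E\nw g^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:vaidya}}

We check the hypotheses of Lemma~\ref{lem:overlap}. The weights add up to
$d+n\beta=2d$. The first identity in \eqref{eq:frame} gives $\theta_i\le1/w_i$, and
$G_x\succeq\beta A_x^\top A_x$ gives $\theta_i\le\sigma_i(A_x)/\beta\le w_i/\beta$.
Multiplying the two bounds shows that we may take $\Theta=\sqrt{n/d}$. Then
$\tau\sqrt{\Theta d}=r$. On $\cE$ we have $\nmax\eta\le r|\xi|/\sqrt d\le1/25$, so
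\eqref{eq:u} applies.

Use \eqref{eq:key} with $C=A_x$ and $t=u$, so that $w'=w_z$, and multiply by
$e^{\pm u_i}$. This yields
\[
e^{\pm v_i}\le\sum_jQ_{ij}\,e^{\pm h_{ij}},\qquad\text{where } h_{ij}=2u_i-u_j .
\]
Since $Q$ is stochastic, $\nmax v\le\max_{i,j}|h_{ij}|\le9\nmax\eta\le9r|\xi|/\sqrt d$,
which proves (C1). By \eqref{eq:u},
\[
|h_{ij}|\le1,\qquad|h_{ij}-(4\eta_i-2\eta_j)|\le4\eta_i^2+2\eta_j^2,\qquad
h_{ij}^2\le6u_i^2+3u_j^2\le54\eta_i^2+27\eta_j^2 .
\]
The inequality $e^h\le1+h+h^2$ now gives (C2) with
\[
B=\tau(4I-2Q)\qquad\text{and}\qquad\rho=\tau^2(60I+30Q)\gamma^2 .
\]
The spectrum of $Q$ lies in $[0,1]$, so $\nw B\le4\tau$ and
$\nw\rho\le90\tau^2\nw{\gamma^2}$. Moreover $\E\nw{\gamma^2}^2\le3\Theta d$ by
\eqref{eq:gauss}. The two quantities in (C3) are therefore at most $4r$ and
$90\sqrt3\,r^2$, and both are below $1/20$. The theorem follows from \eqref{eq:mix},
because $d/\tau^2=r^{-2}n^{1/2}d^{3/2}$.\qed

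\subsection{Proof of Lemma~\ref{lem:weights}}

\paragraph{Part (a):}
Let $D=\sum_je^{t_j}c_jc_j^\top$. For any $f,g\in\R^d$, the AM--GM inequality gives
\[
2f^\top g=\sum_j2(c_j^\top f)(c_j^\top g)\le\sum_je^{-t_j}(c_j^\top f)^2+g^\top Dg .
\]
The choice $g=D^{-1}f$ leaves $f^\top D^{-1}f\le\sum_je^{-t_j}(c_j^\top f)^2$.

\paragraph{Part (b):}
Let $c_j^\top$ be the rows of $C(C^\top C)^{-1/2}$, so that $\sum_jc_jc_j^\top=I$ and
$P_{ij}=c_i^\top c_j$. Since $\sum_jP_{ij}^2=P_{ii}=w_i-\beta$, the matrix $Q$ is
stochastic, and its eigenvalues have modulus at most $1$. The matrix $WQ$ is $\beta I$
plus the Gram matrix of the matrices $c_jc_j^\top$. Hence $Q$ is self-adjoint and
positive for $\ip\cdot\cdot$.

With $D$ as above, the new leverage scores are $\sigma_i'=e^{t_i}c_i^\top D^{-1}c_i$.
Part~(a) gives $\sigma_i'\le\sum_jP_{ij}^2e^{t_i-t_j}$, and adding $\beta$ proves
\eqref{eq:key} with the plus sign. For the minus sign, let
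$m_i=e^{-t_i}c_i^\top Dc_i=\sum_jP_{ij}^2e^{t_j-t_i}$. Two applications of
Cauchy--Schwarz give
\[
w_i^2=(|c_i|^2+\beta)^2\le\big(\sqrt{\sigma_i'm_i}+\beta\big)^2
\le(\sigma_i'+\beta)(m_i+\beta)=w_i'\,w_i\sum_jQ_{ij}e^{t_j-t_i}.
\]
Dividing by $w_i'w_i$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:overlap}}

By the triangle inequality, it is enough to bound each of $\tv{\cT_x-\cP_x}$,
$\tv{\cP_x-\cP_y}$ and $\tv{\cP_y-\cT_y}$ by $1/4$.

\paragraph{Step (A): proposals are usually accepted.}
Let $\xi\in\cE$. By \eqref{eq:frame}, \eqref{eq:H} and Lemma~\ref{lem:weights}(a) with
$c_i=\sqrt{w_i}\,\hat a_i$,
\[
\log\det H^{-1}\le\tr(H^{-1})-d\le\ip\theta{e^{-v}-1}.
\]
Combining this with (C2), we obtain
\begin{align*}
2\log\frac{p_x(z)}{p_z(x)}=\xi^\top(H-I)\xi+\log\det H^{-1}
&\le\ip{\gamma^2}{e^v-1}+\ip\theta{e^{-v}-1}\\
&\le F(\xi)+\nw{\gamma^2+\theta}\,\nw\rho ,
\end{align*}
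where $F(\xi)=\ip{\gamma^2-\theta}{B\gamma}$. Since $\gamma_i\sim\mathcal N(0,\theta_i)$
and $\sum_iw_i\theta_i^2\le\Theta d$, we have
\[
\E\nw{\gamma^2-\theta}^2\le2\Theta d\qquad\text{and}\qquad
\E\nw{\gamma^2+\theta}^2\le6\Theta d .
\]
The map $\xi\mapsto\gamma$ is an isometry into $(\R^n,\nw\cdot)$, so the product rule
gives
\[
|\nabla F|\le2\nw{\gamma\cdot(B\gamma)}+\nw B\,\nw{\gamma^2-\theta},
\]
and $\E\nw{\gamma\cdot(B\gamma)}^2\le3\Theta d\,\nw B^2$ by \eqref{eq:gauss}. The
polynomial $F$ is odd, so it has mean zero. The Gaussian Poincar\'e inequality
$\operatorname{Var}F\le\E|\nabla F|^2$ \citep[Theorem~3.20]{BLM} therefore yields
\[
\E|F|\le(\E|\nabla F|^2)^{1/2}\le(2\sqrt3+\sqrt2)\sqrt{\Theta d}\,\nw B\le\tfrac5{20}.
\]
The distance $\tv{\cT_x-\cP_x}$ is at most the probability of rejection. By Markov's
inequality, $\xi\notin\cE$ with probability at most $1/16$. Using
$1-\min\{1,e^{-h}\}\le\max\{h,0\}$, Cauchy--Schwarz and (C3), we conclude that for every
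$x\in\intK$,
\[
\tv{\cT_x-\cP_x}\le\frac1{16}+\frac12\Big(\frac5{20}+\frac{\sqrt6}{20}\Big)\le\frac14 .
\]

\paragraph{Step (B): nearby points have similar proposals.}
Let $y\ne x$ satisfy $d_\K(x,y)\le\tau/\sqrt{32d}$, and choose $\xi$ so that $z=y$. The
definition of the cross-ratio gives $d_\K(x,y)\ge|x-y|/\min\{|x-x'|,|x-y'|\}$. Hence both
points $x\pm(y-x)/d_\K(x,y)$ lie in $\K$, which means that
$\tau\nmax\gamma\le d_\K(x,y)$. It follows that
$|\xi|=\nw\gamma\le\sqrt{2d}\,\nmax\gamma\le1/4$. By (C1) and \eqref{eq:H}, every
eigenvalue of $H$ has the form $e^h$ with $|h|\le|\xi|/\sqrt d\le1$. Pinsker's inequality
and the formula for the relative entropy of two Gaussians give
\[
4\tv{\cP_x-\cP_y}^2\le2\operatorname{KL}(\cP_x\|\cP_y)
=\big(\tr H-d-\log\det H\big)+\xi^\top H\xi\le|\xi|^2+e|\xi|^2\le\tfrac14 .
\]
Thus $\tv{\cP_x-\cP_y}\le1/4$.\qed

\section{Discussion}

The proof uses little about leverage scores beyond \eqref{eq:key}. That inequality
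averages the errors of the individual constraints against a stochastic matrix that is
reversible for the weights. Such an average contracts the norm $\nw\cdot$, in which the
Gaussian moments are naturally measured, so no factor of $d$ or $\log n$ is lost. We
have not optimized the numerical constants or the exponent $5$ in
Theorem~\ref{thm:improved}. As in \citet{CDWY}, the theorems concern walks whose weights
are computed exactly.

\appendix

\section{Analysis of the John walk}\label{app:john}

The John weights are leverage scores of a matrix that involves the weights themselves.
The vector $t$ in \eqref{eq:key} is then unknown, and we solve for it approximately. The
mixed norm and the continuity argument below follow \citet{LS14}; see also
\citet[Appendix~F]{CDWY}. Step~(C) bounds a fourth-order quantity in terms of itself. It
is an algebraic counterpart of the Gr\"onwall bootstrap of \citet{CK}.

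\subsection{Auxiliary results}

The objective in \eqref{eq:program} is strictly convex, because $\log\det$ is concave
and increasing and $0<\alpha<1$. It tends to $+\infty$ at the boundary of the positive
orthant and at infinity. So it has a unique minimizer, and the first-order condition is
\begin{equation}\label{eq:fixed}
w_x=\sigma(C_x)+\beta,\qquad\text{where } C_x=W_x^{\alpha/2}A_x .
\end{equation}
In particular the weights add up to $3d/2$. They are continuous in $x$, being the unique
minimizer of a jointly continuous function over the fixed compact set
$[\beta,1+\beta]^n$.

Fix $x$ and adopt the notation of Section~\ref{sec:aux}. Since
$w_i^{1-\alpha}\ge\beta^{1/\kappa}=1/2$, we have $G_x\succeq C_x^\top C_x/2$. Hence
$\theta_i\le2\sigma_i(C_x)/w_i^\alpha\le2\sigma_i(C_x)^{1-\alpha}\le2$, and we take
$\Theta=2$. Let $Q$ be the matrix of Lemma~\ref{lem:weights} for $C=C_x$, and define
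\[
\Lambda=I-Q,\qquad R=(I-\alpha\Lambda)^{-1}=(\kappa^{-1}I+\alpha Q)^{-1},\qquad
N(f)=\max\{\nmax f,\ \sqrt\kappa\,\nw f\}.
\]
Then $\nw\Lambda\le1$ and $\nw R\le\kappa$. The norm $N(f)$ is monotone in $|f|$, and it
satisfies $N(Qf)\le N(f)$ and $N(f^2)\le N(f)^2$.

\begin{lemma}\label{lem:R}
For every $f\in\R^n$, we have $N(Rf)\le2\kappa N(f)$.
\end{lemma}

\begin{proof}
Let $g=Rf$. As $\nw g\le\kappa\nw f$, it remains to bound $\nmax g$. Take $c_j$ as in the
proof of Lemma~\ref{lem:weights}(b), and put $Y=\sum_jg_jc_jc_j^\top$. Then
\[
f_i=\Big(\frac1\kappa+\frac{\alpha\beta}{w_i}\Big)g_i+\frac{\alpha\,c_i^\top Yc_i}{w_i}.
\]
Since $|c_i|^2\le w_i$, this gives $|g_i|\le\kappa(|f_i|+\alpha\|Y\|_{\mathrm F})$, where
$\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Finally,
\[
\alpha^2\|Y\|_{\mathrm F}^2=\alpha^2\sum_{i,j}P_{ij}^2g_ig_j\le\alpha\ip g{Qg}
\le\ip gf\le\kappa\nw f^2\le N(f)^2.\qedhere
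\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:john} and~\ref{thm:improved}}

We verify (C1)--(C3) for every step size with $\tau^2\le10^{-8}/(d\kappa^5)$. By
\eqref{eq:mix}, this proves Theorem~\ref{thm:improved}. It also proves
Theorem~\ref{thm:john}: if $n\le\exp(\sqrt d)$, then $\kappa\le3\sqrt d$, and so
$10^{-10}/(d^{3/2}\kappa^4)\le10^{-8}/(d\kappa^5)$.

Let $\xi\in\cE$. By \eqref{eq:frame},
\begin{equation}\label{eq:Neta}
N(\eta)\le\sqrt{2\kappa}\,\tau|\xi|\le10^{-3}\kappa^{-2},
\end{equation}
so \eqref{eq:u} applies. Define
\[
t=u+\alpha\log(w_z/w_x)=(1-\alpha)u+\alpha v\qquad\text{and}\qquad\ell=2R\eta .
\]
The vector $\ell$ is linear in $\xi$, and $N(\ell)\le4\kappa N(\eta)$ by Lemma~\ref{lem:R}.

\paragraph{Step (A): an approximate equation for $t$.}
We have $C_z=\diag(e^{t/2})C_x$. By \eqref{eq:fixed} and \eqref{eq:key},
\begin{equation}\label{eq:johnkey}
e^{\pm v_i}\le\sum_jQ_{ij}\,e^{\pm(u_i+t_i-t_j)}.
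\end{equation}
Suppose for the moment that $\nmax t\le1/3$. The exponents then lie in $[-1,1]$, and
their squares are at most $3(u_i^2+t_i^2+t_j^2)$. With \eqref{eq:u}, this gives
\begin{equation}\label{eq:johnexp}
e^{\pm v}-1\le\pm(2\eta+\Lambda t)+q,\qquad\text{where } q=30\eta^2+3(I+Q)t^2 .
\end{equation}
As $\pm v\le e^{\pm v}-1$, the vector $v-\Lambda t$ is entrywise within $q$ of $2\eta$. So
is $u$, and hence so is their convex combination
$(1-\alpha)u+\alpha(v-\Lambda t)=R^{-1}t$. Applying $R$, we obtain
\begin{equation}\label{eq:tl}
N(t-\ell)\le2\kappa N(q)\qquad\text{and}\qquad\nw{t-\ell}\le\kappa\nw q .
\end{equation}

\paragraph{Step (B): $t$ is small.}
If $N(t)\le1/(24\kappa)$, then \eqref{eq:Neta} and \eqref{eq:tl} give
\[
N(t)\le4\kappa N(\eta)+60\kappa N(\eta)^2+12\kappa N(t)^2\le5\kappa N(\eta)+\tfrac12N(t),
\]
so that
\begin{equation}\label{eq:small}
N(t)\le10\kappa N(\eta)\le1/(100\kappa).
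\end{equation}
The function $\xi\mapsto N(t)$ is continuous on the ball $\cE$, vanishes at $0$, and
takes no value in $(\frac1{100\kappa},\frac1{24\kappa}]$. Therefore
\eqref{eq:johnexp}--\eqref{eq:small} hold on all of $\cE$. Condition (C1) follows,
because \eqref{eq:johnkey} gives
$\nmax v\le\nmax u+2\nmax t\le23\kappa N(\eta)\le|\xi|/\sqrt d$. By \eqref{eq:johnexp},
condition (C2) holds with
\[
B=2\tau(I+\Lambda R)\qquad\text{and}\qquad\rho=q+|\Lambda(t-\ell)|.
\]
These satisfy $\nw B\le4\kappa\tau$ and, by \eqref{eq:tl}, $\nw\rho\le2\kappa\nw q$.

\paragraph{Step (C): the remainder is small.}
Write $t^2=\ell^2+(t+\ell)(t-\ell)$, and note that
$\nmax{t+\ell}\le14\kappa N(\eta)\le1/(12\kappa)$. By \eqref{eq:tl},
\[
\nw q\le30\nw{\eta^2}+6\nw{t^2}\le30\nw{\eta^2}+6\nw{\ell^2}+\tfrac12\nw q .
\]
Hence $\nw\rho\le\kappa\,(120\nw{\eta^2}+24\nw{\ell^2})$, and the right side involves only
linear functions of $\xi$. From $|\ell_i|\le4\kappa\sqrt{2\kappa}\,\tau|\xi|$ we get
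$\E\ell_i^2\le32\kappa^3\tau^2$, and from $\nw R\le\kappa$ we get
$\E\nw\ell^2\le4\kappa^2\tau^2d$. So \eqref{eq:gauss} yields
\[
\E\nw{\eta^2}^2\le6\tau^4d,\qquad\E\nw{\ell^2}^2\le384\kappa^5\tau^4d,\qquad
\big(\E\,\mathbf 1_\cE\nw\rho^2\big)^{1/2}\le800\,\kappa^{7/2}\tau^2\sqrt d .
\]
With $\Theta=2$, the two quantities in (C3) are at most $6\kappa\tau\sqrt d$ and
$1200\kappa^{7/2}\tau^2d$. Both are below $10^{-3}$, which completes the proof.\qed

\section{Proof of Lemma~\ref{lem:lovasz}}\label{app:lovasz}

Let $0<\pi^*(S)\le1/2$; we ignore the null set $\partial\K$. Define
\[
S_1=\{x\in S:\cT_x(S^c)<\tfrac18\},\qquad S_2=\{y\in S^c:\cT_y(S)<\tfrac18\},\qquad
S_3=\K\setminus(S_1\cup S_2).
\]
For $x\in S_1$ and $y\in S_2$ we have $\cT_x(S)-\cT_y(S)>3/4$, and so $d_\K(x,y)>\Delta$. If
$\pi^*(S_1)\ge\pi^*(S)/2$ and $\pi^*(S_2)\ge\pi^*(S^c)/2$, then \eqref{eq:iso} gives
$\pi^*(S_3)\ge\Delta\pi^*(S)/8$. Otherwise $\pi^*(S_3)\ge\pi^*(S)/2$, and the same bound
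holds. By reversibility,
\[
\int_S\cT_x(S^c)\,d\pi^*=\frac12\int_S\cT_x(S^c)\,d\pi^*+\frac12\int_{S^c}\cT_y(S)\,d\pi^*
\ge\frac{\pi^*(S_3)}{16}\ge\frac{\Delta\,\pi^*(S)}{128}.
\]
Thus $\Phi\ge\Delta/256$, and the claim follows from \eqref{eq:LS}.\qed

\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chen et~al.(2018)]{CDWY}
Y.~Chen, R.~Dwivedi, M.~J. Wainwright and B.~Yu.
Fast MCMC sampling algorithms on polytopes.
\emph{Journal of Machine Learning Research}, 19:1--86, 2018. arXiv:1710.08165.

\bibitem[Chen and Kook(2026)]{CK}
Y.~Chen and Y.~Kook.
On two proofs of $d^2$ mixing of weighted Dikin walks. arXiv:2608.28566, 2026.

\bibitem[Cohen et~al.(2015)]{CLMMPS}
M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford.
Uniform sampling for matrix approximation. In \emph{ITCS}, 2015. arXiv:1408.5099.

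\bibitem[Kannan and Narayanan(2012)]{KN}
R.~Kannan and H.~Narayanan.
Random walks on polytopes and an affine interior point method for linear programming.
\emph{Mathematics of Operations Research}, 37(1):1--20, 2012.

\bibitem[Kook(2026)]{K26}
Y.~Kook.
Beyond the $d^{2.5}$-mixing bound for Dikin walks on polytopes. arXiv:2607.13943, 2026.

\bibitem[Kook and Vempala(2024)]{KV}
Y.~Kook and S.~S. Vempala.
Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling.
In \emph{COLT}, 2024. arXiv:2307.12943.

\bibitem[Laddha et~al.(2020)]{LLV}
A.~Laddha, Y.~T. Lee and S.~S. Vempala.
Strong self-concordance and sampling. In \emph{STOC}, 2020. arXiv:1911.05656.

\bibitem[Lee and Sidford(2014)]{LS14}
Y.~T. Lee and A.~Sidford.
Path finding methods for linear programming. In \emph{FOCS}, 2014.

\bibitem[Lov\'asz(1999)]{L99}
L.~Lov\'asz.
Hit-and-run mixes fast. \emph{Mathematical Programming}, 86(3):443--461, 1999.

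\bibitem[Lov\'asz and Simonovits(1993)]{LS93}
L.~Lov\'asz and M.~Simonovits.
Random walks in a convex body and an improved volume algorithm.
\emph{Random Structures \& Algorithms}, 4(4):359--412, 1993.

\bibitem[Lu(2026)]{Lu}
Y.~Lu.
Quadratic mixing for the Lee--Sidford Dikin walk. arXiv:2610.22374, 2026.

\bibitem[Sachdeva and Vishnoi(2016)]{SV}
S.~Sachdeva and N.~K. Vishnoi.
The mixing time of the Dikin walk in a polytope---a simple proof.
\emph{Operations Research Letters}, 44(5):630--634, 2016.

\bibitem[Vaidya(1989)]{V89}
P.~M. Vaidya.
A new algorithm for minimizing convex functions over convex sets. In \emph{FOCS}, 1989.

\end{thebibliography}
\end{document}
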